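# The Many Substitutes of Multiple Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deconfounder of Wang and Blei adjusts for a substitute confounder, a latent variable given which the causes are independent. Its theory asks that the substitute be a function of the causes and satisfy overlap. We ask whether two such substitutes must agree. For any positive density of two or more causes, we show that factor models with both properties exist and are dense among all factor models. They support arbitrarily different causal effects for exactly the same observed distribution, even with separable outcomes. A uniform lower bound on overlap reverses this picture. Any two factor models of the same distribution then leave the same residual variance in every function of the causes, up to a sharp constant that does not depend on the number of causes or on the latent spaces. As a consequence, every such model estimates causal contrasts with error proportional to the error of recovering the true confounder.

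## 1 Introduction

A bakery keeps records of its cakes: how much of each ingredient went in, and how good the cake tasted. The owner wants to know the effect of each ingredient. She worries about confounders, such as who did the baking, and so she hires two consultants.

Both use the deconfounder (Wang and Blei, 2019). Each fits a factor model to the ingredients, infers its latent variable, and adjusts for it. Suppose both do the job perfectly. Each model reproduces the distribution of the ingredients exactly. Each latent variable can be computed from the ingredients without error. And given either latent variable, any range of amounts of an ingredient remains possible. Must the consultants give the same advice?

Wang and Blei (Section 2.6.5) suggest that the choice among well-fitting factor models matters little for bias. Their critics point to a conflict between exact recovery and overlap, which suggests that neither consultant can exist. We show that both can exist, that they can disagree completely, and that a quantitative form of overlap forces them to agree.

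- **Exact recovery is always available.** For causes with a positive density, every factor model is a limit of factor models whose latent variable is a function of the causes. In these models conditional independence is exact, and every proper subset of the causes satisfies overlap. Two causes suffice.
- **Exact recovery does not identify the effect.** Any finite list of dose-response functions can be realized, with such substitutes, by a single observed distribution.
- **Uniform overlap makes the choice of model matter by at most a constant.** This holds for any number and type of causes, with no parametric, rank, or minimality condition.

**Related work.** Three lines of research are closest.

*The debate about the deconfounder.* D'Amour (2019a) gives factor models with the same observed distribution and different effects. Their latent variables are not functions of the causes, and Wang and Blei distinguish their theorems by assuming that property. D'Amour (2019b), Imai and Jiang (2019), and Ogburn et al. (2019) discuss its conflict with overlap. Grimmer et al. (2023) argue that it requires infinitely many causes when the model has continuous densities. Responding to counterexamples of Ogburn et al. (2020), Wang and Blei (2020) assume that the minimal substitute is unique. We show that non-identification survives exact recovery, and that this uniqueness fails for every positive density with dependent causes.

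*Identification within a model class.* Allman et al. (2009) identify finite mixtures of product distributions, and Saha et al. (2026) use mixture identification for causal inference. Miao et al. (2023) use auxiliary variables or null treatments. Adams and Hansen (2024) analyze adjustment for a latent variable that is recoverable from infinitely many measurements. Our comparison theorem needs no identification of the latent variable. It relates all factor models with uniform overlap at once.

*Purification.* Replacing external randomness by a function of a continuous observation is a classical idea (Dvoretzky et al., 1951; Aumann et al., 1983). Shah and Peters (2020) hide information in digits to show that conditional independence is hard to test. Gyenis and Rédei (2004) find common causes of pairs of events inside atomless spaces. We borrow the idea of purification. The new difficulty is that it destroys conditional independence, which must be restored exactly and without losing overlap.

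**This paper.** Section 2 sets up the problem. Section 3 states the results and sketches their proofs. Section 4 discusses open questions. Complete proofs are in the appendix.

## 2 Multiple causal inference with two substitutes

### 2.1 Factor models, consistency, and overlap

There are $m\ge2$ causes $A=(A_1,\dots,A_m)$ with law $P$. All variables take values in standard Borel spaces. We write $A_{-j}$ for the causes other than $A_j$, and $\mu\psi$ for $\int\psi\,d\mu$.

**Definition 1** (Factor model). A *factor model* of $P$ is a pair $(A,Z)$ with $A\sim P$ in which the causes are independent given the *substitute* $Z$. We write $\alpha_j$ for the conditional law of $A_j$ given $Z$. We write $\alpha$ for the product of these laws, and $\alpha_{-j}$ for the product without $j$. The model is *consistent* if $Z=f(A)$ almost surely for a measurable $f$.

Consistency is Definition 4 of Wang and Blei (2019). Later papers call it pinpointing.

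**Definition 2** (Overlap). A factor model satisfies *overlap* if, for every $j$ and every measurable $B$ with $P(A_{-j}\in B)>0$,
$$P(A_{-j}\in B\mid Z)>0\quad\text{almost surely.}$$
Given $\eta\in(0,1)$ and reference laws $\nu_1,\dots,\nu_m$, it satisfies *$\eta$-overlap* if $\alpha_j\ge\eta\nu_j$ almost surely for every $j$.

The first condition covers every proper subset of the causes. In the second, all models under comparison use the same references. For binary causes and uniform references, it says that all propensities lie in $[\eta/2,1-\eta/2]$.

### 2.2 The outcome model

A *separable world* consists of a factor model $(A,Z)$ and potential outcomes
$$Y(a)=g(a)+h(Z)+\xi,$$
where $\xi$ has mean zero and is independent of $(A,Z)$. We observe $(A,Y)$ with $Y=Y(A)$. The causes are ignorable given $Z$, and the effect of moving from $a'$ to $a$ is $g(a)-g(a')$.

This setting favors the deconfounder. Suppose $P$ has a positive density and we are handed a consistent $Z$ with overlap. Applying overlap to rational intervals shows that $\alpha$ has full support almost surely. A continuous function of the causes that is also a function of $Z$ is therefore constant. So *given the substitute*, the data determine a continuous $g$ up to a constant. The only remaining ambiguity is which substitute to use.

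### 2.3 Questions from the reader

**Doesn't consistency contradict overlap?** It depends on the order of two quantifiers. In Definition 2 the exceptional null set may depend on $B$, as is usual for conditional probabilities. Suppose instead that one null set serves for all $B$, and that $P$ has a positive density. Then $P\ll\alpha$ almost surely. Since $\alpha$ lives on a level set of $f$, the substitute must be constant. This is the conflict raised in the discussion of the deconfounder. The two readings coincide for discrete causes, and Theorem 1 shows that they differ for continuous ones.

**Would anyone fit the models constructed here?** Probably not. We claim only that $f$ is measurable. The models show what consistency and overlap can imply when the form of the factor model is left open.

**How does this relate to the identification theorems of Wang and Blei?** Their Theorem 6 also requires a piecewise constant substitute, which we do not impose. Their Theorem 7 uses consistency, overlap for a subset of causes, and ignorability given $Z$, which they obtain from "single ignorability." Our worlds satisfy those three properties directly. We do not impose the marginal independence of $A_j$ and $Y(a)$.

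## 3 Theory

We first show that consistent substitutes are plentiful and can disagree. We then show that uniform overlap forces agreement, and we examine the role of exact fit.

### 3.1 Consistent substitutes are dense

In this subsection $P$ has a Lebesgue density $p$ that is positive almost everywhere. We map each cause homeomorphically onto $(0,1)$ and work on $[0,1]^m$.

To compare models, we record a substitute by its conditional laws and its outcome term, $Z=(\alpha_1,\dots,\alpha_m,u)$ with $u=h(Z)$. We call $u$ the *mark*. These values form a Polish space $\mathcal Z$ under
$$d(z,z')=\min\Big\{1,\ \sum_jW_1(\alpha_j,\alpha_j')+|u-u'|\Big\},$$
where $W_1$ is the Wasserstein distance on $[0,1]$. Let $\rho$ be the Wasserstein distance between laws of $(A,Z)$ for the cost $|a-a'|_\infty+d(z,z')$. It metrizes weak convergence.

We also track the quality of overlap. For $s,\theta\in(0,1]$, the *overlap deficit* is
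$$D_{s,\theta}(Z)=\sup_{j,\psi}\ \mathbb E(\theta-\alpha_{-j}\psi)_+ ,$$
where $\psi:[0,1]^{m-1}\to[0,1]$ ranges over Borel functions with Lebesgue integral at least $s$. Write $Z'\preceq_\varepsilon Z$ if $D_{s,\theta}(Z')\le D_{s,\theta}(Z)+\varepsilon$ for all $s,\theta$. This says that the overlap of $Z'$ is nearly as good as that of $Z$.

**Theorem 1** (Density of consistent substitutes). *For every factor model $(A,Z)$ of $P$ and every $\varepsilon>0$, there is a consistent factor model $(A',Z')$ of $P$ that satisfies overlap, lies within $\rho$-distance $\varepsilon$ of $(A,Z)$, and has $Z'\preceq_\varepsilon Z$.*

*Proof sketch.* Write $Z$ as a function of $A$ and an independent uniform variable. Replace the uniform variable by a random hash of $A$. To restore independence, represent each product law by finite random grids, and keep only grids on which the hashed substitute is nearly constant. Inverse probability weighting shows that these rare grids still nearly reproduce $P$. We repair the remaining error, add a little overlap, and iterate. See Appendix A.

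Every $P$ has a factor model, namely $Z=A$. So every positive density has a consistent substitute with overlap. This includes the Gaussian pair $A_2=A_1+\epsilon$, which Wang and Blei (Section 2.6.6) give as a case with no valid substitute.

Could we choose among substitutes by minimality? Call a completed sub-$\sigma$-algebra of $\sigma(A)$ a *separator* if the causes are independent given it.

**Corollary 2** (Minimal substitutes are not unique). *If the causes are not independent, there are at least two distinct minimal separators that satisfy overlap.*

Thus, among positive densities, the uniqueness required in Assumption 2 of Wang and Blei (2020) can hold only for independent causes. The proof is in Appendix B.

We next turn to causal effects.

**Theorem 3** (Any effects, one distribution). *Let $g_1,\dots,g_r$ be any Borel functions of the causes. There are separable worlds $1,\dots,r$ such that:*

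1. *World $i$ has dose-response function $g_i$.*
2. *Its confounder $Z^i$ is consistent and satisfies overlap.*
3. *All worlds have exactly the same law of $(A,Y)$, with $A\sim P$ and $\mathbb EY^2<\infty$.*

*Given any factor model $(A,Z)$ of $P$ and $\varepsilon>0$, we can also arrange that $Z^i\preceq_\varepsilon Z$ and that, ignoring marks, $(A,Z^i)$ is within $\varepsilon$ of $(A,Z)$.*

*Proof sketch.* We run the construction of Theorem 1 on all worlds with one hash. At each step we keep $g_i(A)+u^i$ exactly equal across $i$. A small amount of noise in the marks turns an approximate equality into a small total variation error, which we can repair. See Appendix A.

The worlds can be close to familiar ones. In one-factor probabilistic PCA, write $\mathbb E[U\mid A]=c^\top A$ and set $U'=2c^\top A-U$. Then $(A,U')$ has the same law as $(A,U)$, and
$$-c^\top A+U=c^\top A-U'.$$
This is an ambiguity of the kind found by D'Amour (2019a). By Proposition 11 below, an arbitrarily small perturbation makes both confounders consistent, with overlap, while preserving the identity. The two consultants then report opposite effects.

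### 3.2 Uniform overlap makes substitutes agree

Now let the causes be of any type. For $F\in L^2(P)$, define the seminorm
$$\|F\|_Z^2=\mathbb E\operatorname{Var}(F(A)\mid Z)=\tfrac12\,\mathbb E\big(F(A)-F(\tilde A)\big)^2,$$
where $\tilde A$ redraws *all* the causes given $Z$. It measures the variation in $F$ that survives adjustment.

**Theorem 4** (Comparison of substitutes). *Let $Z$ and $Z'$ be the substitutes in two factor models of $P$, both with $\eta$-overlap. For every $F\in L^2(P)$,*
$$\eta\,\|F\|_Z^2\ \le\ \|F\|_{Z'}^2\ \le\ \eta^{-1}\|F\|_Z^2 .$$
*The constant $\eta$ cannot be improved.*

*Proof sketch.* Each model generates the causes by drawing a vector $W$ and then resampling each coordinate with probability $\eta$. Resampling is invertible on distributions, so $P$ determines the law of $(W,A)$. Hence all models share one canonical substitute $W$, and we compare each of them with it. See Appendix C.

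In particular, any function of the causes that one substitute nearly determines is nearly determined by all the others. This gives a guarantee for the deconfounder that does not require the true factor model.

**Corollary 5** (Deconfounding with any factor model). *Consider a separable world $Y=g(A)+h(U)+\xi$ with square-integrable terms and $\eta$-overlap. Let $e^2=\mathbb E\operatorname{Var}(h(U)\mid A)$.*

1. *Take any factor model of $P$ with $\eta$-overlap, and draw $Z$ from its posterior given $A$, conditionally independently of $Y$. Let $\mathcal G\subset L^2(P)$ be convex and contain $g$. If $(\hat g,\hat h)$ minimizes $\mathbb E(Y-\hat g(A)-\hat h(Z))^2$ over $\hat g\in\mathcal G$ and all square-integrable $\hat h$, then*
$$\|\hat g-g\|_Z\le e/\sqrt\eta,\qquad \|\hat g-g\|_U\le e/\eta .$$
2. *If a second such world, with $g'$ and $e'$, has the same law of $(A,Y)$, then $\|g-g'\|_U\le e+e'/\sqrt\eta$.*

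Part 2 is the counterpart of Theorem 3. There both recovery errors are zero, yet the effects differ arbitrarily.

For an example of part 1, let $U=\pm1$ be fair and $h(U)=U$. Let the causes be binary with propensities $\frac12+\frac U4$, let $g(a)=\beta^\top a$, and let $\mathcal G$ be the linear functions. Hoeffding's inequality gives $e^2\le4\exp(-m/8)$. Any factor model of $P$ with propensities in $[\frac14,\frac34]$ has $\eta=\frac12$ and $\|\hat g-g\|_Z^2\ge\frac3{16}|\hat\beta-\beta|_2^2$. So every such model achieves
$$|\hat\beta-\beta|_2\le7\exp(-m/16).$$
Unadjusted linear regression has error $4\sqrt m/(m+3)$.

### 3.3 Factor models that fit approximately

Theorem 4 assumes that the two models have the same law of the causes. This assumption cannot simply be relaxed. A stronger form of recovery does allow approximate fit.

**Proposition 6** (Approximate fit).

1. *For every $\varepsilon>0$, there are two factor models with $\frac12$-overlap on finitely many finite-valued causes, and a binary $F$, such that $\mathrm{TV}(P,P')\le\varepsilon$, $\|F\|_{Z'}^2\le\varepsilon$, and $\|F\|_Z^2\ge\frac14-\varepsilon$.*
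2. *Let $(A,U)$ be a factor model of $P$, let $h(U)\in[0,1]$, and let $F(A)=\mathbb E[h(U)\mid A]$, with $F$ valued in $[0,1]$. Hold out each cause independently with probability $q>0$, and let $A_{\rm obs}$ record the remaining causes and their indices. For every factor model $(A',Z')$ of any law $P'$,*
$$\|F\|_{Z'}^2\le\frac{\mathbb E\operatorname{Var}(h(U)\mid A_{\rm obs})+\mathrm{TV}(P,P')}{q}.$$

Part 2 is a short application of the decomposition of Efron and Stein (1981), and it needs no overlap. The deconfounder's predictive check already holds out random causes. This result suggests also checking that the substitute can be recovered without them. The proofs are in Appendix D.

## 4 Discussion

We asked whether two valid substitute confounders must agree. For continuous causes, consistency and overlap leave the factor model essentially unrestricted and the effect unidentified. Uniform overlap ties all factor models to one canonical substitute and makes their causal conclusions comparable.

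Several questions remain.

The confounders in Theorem 3 need not be minimal. Which pairs of effects can minimal substitutes support?

The counterexample in Proposition 6 uses large alphabets. Is Theorem 4 stable under approximate fit for binary causes, uniformly in $m$?

Corollary 5 concerns population quantities. What are the finite-sample rates when the factor model is learned without a parametric form?

# Appendix

## A Proof of Theorems 1 and 3

### A.1 Preliminaries

In this appendix a *model* is any law of $(A,Z)$ on $[0,1]^m\times\mathcal Z$ with $A\mid Z\sim\alpha$. It *fits* if $A\sim P$. Being a model means that $\mathbb E[\chi(Z)\varphi(A)]=\mathbb E[\chi(Z)\,\alpha\varphi]$ for all bounded continuous $\chi,\varphi$. So models are closed under mixtures and weak limits. Adding independent noise to the mark also gives a model.

We extend probability spaces as needed. We use the standard fact that any pair $(A,Z)$ can be realized as $(A,\Psi(A,V))$, with $\Psi$ Borel and $V$ uniform on $[0,1]$ and independent of $A$ (Kallenberg, 1997).

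**Continuity.** The following functionals are weakly continuous on laws with $A\sim P$.

- **(C1)** $\mathbb E\chi(f(A),Z)$, for bounded continuous $\chi$ and Borel $f$ into a Polish space. By Lusin's theorem, $f$ is continuous on a compact set of nearly full $P$-measure. Tietze's theorem then extends the integrand from that set. The same applies to tuples of substitutes.
- **(C2)** For models, $\mathbb E\varphi(\alpha\psi)$, with $\varphi$ Lipschitz and $\psi$ bounded Borel. Indeed $\mathbb E|\alpha\psi-\alpha\psi'|\le\|\psi-\psi'\|_{L^1(P)}$, so we may take $\psi$ continuous.

By (C2), each $D_{s,\theta}$ is lower semicontinuous on fitting models.

**Grids.** Given $Z$, draw independent entries $X_{j,l}\sim\alpha_j$ for $j\le m$ and $l\le n$. For $k\in[n]^m$, the grid point $X_k$ is $(X_{1,k_1},\dots,X_{m,k_m})$. Each $(X_k,Z)$ has the law of $(A,Z)$. We may therefore take $A=X_\kappa$, with $\kappa$ uniform and independent of $(Z,X)$.

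Let $\hat\alpha_j$ be the empirical law of row $j$, and put $\hat Z=(\hat\alpha_1,\dots,\hat\alpha_m,u)$. Then $(X_\kappa,\hat Z)$ is a model. It remains a model after reweighting by any nonnegative function of $(Z,X)$ with mean one.

For every $[0,1]$-valued $\psi$,
$$\mathbb E\sum_jW_1(\hat\alpha_j,\alpha_j)\le\frac m{\sqrt n},\qquad \mathbb E|\hat\alpha_{-j}\psi-\alpha_{-j}\psi|\le\frac m{\sqrt n}.\tag{1}$$
The first bound follows by writing $W_1$ as the $L^1$ distance between distribution functions. For the second, two terms of the average $\hat\alpha_{-j}\psi$ are independent given $Z$ unless they share an entry. At most a fraction $m/n$ of pairs share one, so the conditional variance is at most $m/n$.

**Filling.** Suppose a construction gives a model conditionally on an acceptance event. Suppose also that the sub-probability law of $(A,u)$ on that event is at most a target law $\Pi$. On rejection, draw $(A,u)$ from the normalized remainder and set $\alpha_j=\delta_{A_j}$. The result is a model with $(A,u)\sim\Pi$.

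### A.2 Repairing and hashing a model

For $\delta>0$, let $\omega(\delta)=\min_n(n^m\delta+m/\sqrt n)$. It tends to zero with $\delta$.

**Lemma 7** (Repair). *Let $(A,Z)$ be a model whose law of $(A,u)$ is within $\delta$ of $\Pi$ in total variation. It can be coupled with a model $(A',Z')$ such that $(A',u')\sim\Pi$ and*
$$\Pr(A'\ne A)\le\omega(\delta),\qquad \mathbb Ed(Z',Z)\le\omega(\delta),\qquad Z'\preceq_{\omega(\delta)}Z.$$

*Proof.* Let $\Pi_0$ be the law of $(A,u)$ and let $t=d(\Pi_0\wedge\Pi)/d\Pi_0\in[0,1]$. Draw a grid and accept it with probability $\prod_kt(X_k,u)$. The rejection probability is at most $\sum_k\mathbb E(1-t(X_k,u))\le n^m\delta$.

The product is at most $t(X_\kappa,u)$. So the sub-probability law of $(X_\kappa,u)$ on acceptance is at most $t\Pi_0\le\Pi$. Use $(X_\kappa,\hat Z)$ on acceptance and fill on rejection. The three bounds follow from (1), with the minimizing $n$. ∎

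Divide the cube into $N^m$ equal cells and give each cell an independent uniform number. Let $V_N(a)$ be the number of the cell containing $a$. We call $V_N$ the *hash* and write $\mathsf E$ for expectation over it. For every integrable $\chi(A,V)$,
$$\int\chi(a,V_N(a))\,P(da)\longrightarrow\mathbb E\chi(A,V)\quad\text{in probability as }N\to\infty.\tag{2}$$
For bounded $\chi$, the left side has the right mean, and its variance is at most $\|\chi\|_\infty^2$ times the largest cell probability. The general case follows by truncation.

**Lemma 8** (Hashing). *Let $(A,Z)$ be a fitting model with $Z=\Psi(A,V)$, and put $f_N(a)=\Psi(a,V_N(a))$. Fix $\varepsilon>0$. For all large $N$, outside a set of hashes of probability at most $\varepsilon$, there is a fitting model $(A',Z')$ with*
$$\mathbb Ed(Z',f_N(A'))\le\varepsilon,\qquad Z'\preceq_\varepsilon Z.$$

*Proof.* Fix a small $\gamma\in(0,1)$.

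*Step 1: Labels.* By tightness, partition $\mathcal Z$ into Borel sets $\mathcal Z_0,\dots,\mathcal Z_M$ such that $\Pr(Z\in\mathcal Z_0)\le\gamma$ and the other sets have diameter at most $\gamma$. Let $L$ be the label of $Z$, and let $c_N(a)$ be the label of $f_N(a)$. Put $\pi_\ell(a)=\Pr(\Psi(a,V)\in\mathcal Z_\ell)$.

Then $(A,L)$ has density $p_\ell=p\pi_\ell$. Under the hash, $c_N(a)=\ell$ with probability $\pi_\ell(a)$, independently for points in distinct cells.

*Step 2: A smoothed grid.* Choose $n$ with $m/\sqrt n\le\gamma$. Divide $[0,1]$ into $K$ equal intervals. Let $\alpha_j^K$ spread the mass of $\alpha_j$ uniformly within each interval, and draw the grid from these laws. Each $(X_k,L)$ now has density $p_\ell^K$, the average of $p_\ell$ over cells of side $1/K$. This converges to $p_\ell$ in $L^1$ as $K\to\infty$.

Let $G$ be the event that $\pi_L(X_k)\ge\tau$ for all $k$. Since $\Pr(\pi_L(A)<\tau)\le(M+1)\tau$, we can choose $\tau>0$ small and $K$ large so that
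$$\Pr(G^c)\le\gamma,\qquad \sum_\ell\|p_\ell^K-p_\ell\|_1\le\gamma,\qquad m/K\le\gamma.$$
By (1), $\mathbb E\sum_jW_1(\hat\alpha_j,\alpha_j)\le2\gamma$. Also $\alpha^K_{-j}\psi=\alpha_{-j}\psi^K$, where the cell average $\psi^K$ has the same integral as $\psi$. Hence $\hat Z\preceq_\gamma Z$.

*Step 3: Weights.* Put $\zeta_\ell(a)=1\{c_N(a)=\ell\}/\pi_\ell(a)$, with value zero if $\pi_\ell(a)=0$. For $J\subset[n]^m$, define
$$w_J=1_G\prod_{k\in J}\zeta_L(X_k),\qquad w=w_{[n]^m}.$$
These weights are bounded by $\tau^{-n^m}$, uniformly in $N$.

Let $C$ be a function of $(Z,X)$, and take two conditionally independent copies of $(Z,X)$ given $C$. Suppose their $2|J|$ grid points indexed by $J$ are almost surely distinct. Then
$$\mathsf E\,\mathbb E\Big[\big(\mathbb E[w_J-1_G\mid C]\big)^2\Big]=\mathbb E\,\mathsf E\big[(w_J-1_G)(w_J'-1_{G'})\big]\longrightarrow0.\tag{3}$$
Indeed, the inner expectation on the right is bounded, and it vanishes when those points lie in distinct cells. The probability of distinct cells tends to one. We apply (3) twice.

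First let $C_j$ consist of $Z$ and all rows except row $j$, and let $J=[n]^m$. Points within a copy are distinct because the smoothed laws have no atoms. Points in different copies differ in coordinate $j$. Therefore
$$\limsup_N\ \mathsf E\,\mathbb E\big|\mathbb E[w\mid C_j]-1\big|\le\Pr(G^c)\le\gamma.\tag{4}$$

Next let $\mathbf 1=(1,\dots,1)$, $C=(X_{\mathbf 1},L)$, and $J=[n]^m\setminus\{\mathbf 1\}$. Every point indexed by $J$ has an entry $X_{i,l}$ with $l\ge2$. That entry almost surely differs from every other entry of row $i$ in both copies, so (3) applies. Define
$$e_{N,\ell}(a)=\mathbb E[w_J\mid X_{\mathbf 1}=a,L=\ell],\qquad e_\ell(a)=\Pr(G\mid X_{\mathbf 1}=a,L=\ell).$$
Both vanish where $\pi_\ell(a)<\tau$. By symmetry of the grid, the $w$-weighted law of $X_\kappa$ has density $q_N=\sum_\ell\zeta_\ell\,p_\ell^K e_{N,\ell}$. For each $a$ we also have $p(a)=\sum_\ell\zeta_\ell(a)p_\ell(a)$ almost surely. Thus
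$$|q_N-p|\le\tau^{-1}\sum_\ell p_\ell^K|e_{N,\ell}-e_\ell|+\sum_\ell\zeta_\ell\,|p_\ell^Ke_\ell-p_\ell|.$$
The integral of the first sum tends to zero in mean by (3). Since $\mathsf E\zeta_\ell\le1$,
$$\limsup_N\ \mathsf E\|q_N-p\|_1\le\Pr(G^c)+\sum_\ell\|p_\ell^K-p_\ell\|_1\le2\gamma.\tag{5}$$

*Step 4: The new model.* Apply Markov's inequality to the sum of the $m+1$ errors in (4) and (5). For large $N$, all of them are at most $\sqrt\gamma$, outside a set of hashes of probability at most $(m+3)\sqrt\gamma$. Fix a hash outside that set, and let $Q$ be the law reweighted by $w/\mathbb Ew$.

Normalizing at most doubles these $L^1$ errors. So under $Q$, the law of $X_\kappa$ is within $\sqrt\gamma$ of $P$ in total variation. The law of each $C_j$ is within $\sqrt\gamma$ of its unweighted law.

Under $Q$, the pair $(X_\kappa,\hat Z)$ is a model. Its overlap deficits exceed those of the original $Z$ by at most $\gamma+\sqrt\gamma$. Each $W_1(\hat\alpha_i,\alpha_i)$ is a function of $C_j$ for any $j\ne i$, and such a $j$ exists because $m\ge2$. Hence $\mathbb E_Qd(\hat Z,Z)\le2\gamma+m\sqrt\gamma$.

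Moreover $c_N(X_\kappa)=L$ almost surely under $Q$, and $Q(L=0)\le\gamma+\sqrt\gamma$. Therefore
$$\mathbb E_Q\,d(\hat Z,f_N(X_\kappa))\le4\gamma+(m+1)\sqrt\gamma .$$
Finally apply Lemma 7 with $\Pi(da,du)=P(da)\,Q(du\mid X_\kappa=a)$. This gives a fitting model and increases the last bound and the deficits by at most $2\omega(\sqrt\gamma)$. Taking $\gamma$ small proves the lemma. ∎

### A.3 Matched models

Fix Borel functions $g_1,\dots,g_r$. Let $\mathcal X$ be the set of laws $\lambda$ of $(A,Z^1,\dots,Z^r)$ such that each $(A,Z^i)$ is a fitting model and
$$H=g_i(A)+u^i\quad\text{is almost surely the same for all }i.$$
Extend $\rho$ to tuples by summing $d$ over $i$. By (C1), $\mathcal X$ is closed, and hence complete. Write $\lambda'\preceq_\varepsilon\lambda$ if the relation holds for each substitute and $\mathbb E_{\lambda'}H^2\le\mathbb E_\lambda H^2+\varepsilon$, where infinite values are allowed.

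**Lemma 9** (Improving consistency). *For $\lambda\in\mathcal X$ and $\varepsilon>0$, there are $\lambda'\in\mathcal X$ and Borel maps $f^i$ with $\rho(\lambda',\lambda)\le\varepsilon$, $\lambda'\preceq_\varepsilon\lambda$, and $\mathbb E_{\lambda'}d(Z^i,f^i(A))\le\varepsilon$ for all $i$.*

*Proof.* Write $(Z^1,\dots,Z^r)=\Psi(A,V)$. Change $\Psi$ on a null set so that the matching condition holds for every $(a,v)$. Put $(f^1,\dots,f^r)(a)=\Psi(a,V_N(a))$. The mark of $f^i(a)$ is then $H_N(a)-g_i(a)$ for a single function $H_N$.

Fix a small $\delta>0$ with $r\delta^2<1$. Apply (2) to a countable convergence-determining family, and also to $H^2$ if it is integrable. Together with Lemma 8, this gives one hash with three properties:

- The law of $(A,f^1(A),\dots,f^r(A))$ is within $\delta$ of $\lambda$.
- $\mathbb EH_N(A)^2\le\mathbb E_\lambda H^2+\delta$.
- Lemma 8 holds for each $i$ with tolerance $\delta^2$.

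Take the $r$ models given by Lemma 8. In each, add to the mark an independent $T$ that is uniform on $[0,\delta]$. The total variation distance between the laws of $(A,u^i+T)$ and $(A,H_N(A)-g_i(A)+T)$ is at most
$$\mathbb E\min\{1,\ |u^i-H_N(A)+g_i(A)|/\delta\}\le\delta .$$
Use Lemma 7 to attain the second law exactly.

Now $(A,g_i(A)+u^i)$ has the law of $(A,H_N(A)+T)$ in every model. Join the models conditionally independently given this pair. The result is a law $\lambda'\in\mathcal X$ with
$$\mathbb E_{\lambda'}d(Z^i,f^i(A))\le\delta':=\delta^2+\delta+2\omega(\delta).$$
It follows that $\rho(\lambda',\lambda)\le\delta+r\delta'$. The deficits increase by at most $\delta^2+\omega(\delta)$, and the new $H$ has $L^2$ norm at most $\|H_N\|_{L^2(P)}+\delta$. Take $\delta$ small. ∎

**Lemma 10** (Improving overlap). *For $\lambda\in\mathcal X$, $\varepsilon>0$, and $s\in(0,1]$, there are $\lambda'\in\mathcal X$ and $\theta\in(0,1]$ with $\rho(\lambda',\lambda)\le\varepsilon$, $\lambda'\preceq_\varepsilon\lambda$, and $D_{s,\theta}(Z^i)\le\varepsilon\theta$ under $\lambda'$ for all $i$.*

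*Proof.* First add one small independent Gaussian variable to all the marks. This stays in $\mathcal X$, leaves the deficits unchanged, and changes the law and $\mathbb EH^2$ as little as we wish. Since $p>0$, each $(A,u^i)$ now has an almost everywhere positive Lebesgue density.

Fix $i$, drop the superscript, and let $\Pi$ be the law of $(A,u)$. Fix a small $\delta>0$ and choose $n$ with $2m/(s\sqrt n)\le\delta$. Draw a grid $X$ with $A=X_\kappa$. Draw a second array $X'$ of independent uniform entries, with empirical row laws $\hat\sigma_j$.

For $J\subset[m]$, let $X_k^J$ take its coordinates in $J$ from $X'_k$ and the rest from $X_k$. The pair $(X_k^J,u)$ has a Lebesgue density, and hence a density $\varphi_J$ with respect to $\Pi$. Choose $B$ so that the event
$$G=\{\varphi_J(X_k^J,u)\le B\text{ for all }J,k\}$$
has probability at least $1-\delta$. Then choose $b>0$ with $mb(B+1)\le\delta$.

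Put each coordinate in $J$ independently with probability $b$, and set
$$A'=X_\kappa^J,\qquad \alpha_j'=(1-b)\hat\alpha_j+b\hat\sigma_j,\qquad u'=u.$$
Given $(Z,X,X')$, the law of $A'$ is $\alpha'$. On $G$, the sub-probability law of $(A',u')$ is at most $(1+mbB)\Pi$. Accept on $G$ with probability $1/(1+mbB)$, and otherwise fill.

The rejection probability is at most $2\delta$. The resulting model has $(A',u')\sim\Pi$, and by (1),
$$\Pr\big((A',u')\ne(A,u)\big)\le3\delta,\qquad \mathbb Ed(Z',Z)\le4\delta,\qquad Z'\preceq_{4\delta}Z.$$
On acceptance, $\alpha'_{-j}\psi\ge b^m\hat\sigma_{-j}\psi$. If $\int\psi\ge s$, then (1) and Markov's inequality give $\Pr(\hat\sigma_{-j}\psi<s/2)\le\delta$. So $D_{s,\theta}(Z')\le3\delta\theta$ for $\theta=b^ms/2$. We can use the same $n,B,b$ for all $i$.

It remains to join the $r$ models. On the event $\{(A',u')\ne(A,u)\}$, the two pairs have the same sub-probability law, because their full laws agree. On this event, redraw $Z'$ from its conditional law given the event and $(A',u')$, evaluated at $(A,u)$. Then $(A,Z')$ has the law of the new model, and the mark is unchanged. This adds at most $3\delta$ to $\mathbb Ed(Z',Z)$. Doing so for each $i$ gives a law in $\mathcal X$ within $7r\delta$ of the law obtained after adding the Gaussian variable. Take $\delta$ small. ∎

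### A.4 The limit

**Proposition 11.** *For $\lambda_0\in\mathcal X$ and $\varepsilon>0$, there is $\lambda\in\mathcal X$ with $\rho(\lambda,\lambda_0)\le\varepsilon$ and $\lambda\preceq_\varepsilon\lambda_0$, under which every $Z^i$ is consistent and satisfies overlap.*

*Proof.* Construct $\lambda_t$ from $\lambda_{t-1}$ with tolerance $\varepsilon_t$, where $\varepsilon_1=\varepsilon/2$ and $\varepsilon_{t+1}\le\varepsilon_t/2$. All tolerances after step $t$ then sum to at most $2\varepsilon_{t+1}$.

For odd $t$, apply Lemma 9 to obtain maps $f_t^i$. By (C1), choose $\varepsilon_{t+1}$ so small that $\mathbb Ed(Z^i,f_t^i(A))\le2\varepsilon_t$ for every law in $\mathcal X$ within $2\varepsilon_{t+1}$ of $\lambda_t$.

For even $t$, apply Lemma 10 with $s=1/t$ to obtain $\theta_t$. Choose $\varepsilon_{t+1}$ with $2\varepsilon_{t+1}\le\varepsilon_t\theta_t$.

The sequence converges to some $\lambda\in\mathcal X$ within $\varepsilon$ of $\lambda_0$. The deficits are lower semicontinuous by (C2). So is $\mathbb EH^2$, by (C1) and truncation. Hence $\lambda\preceq_\varepsilon\lambda_0$.

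Under $\lambda$, the variables $f_t^i(A)$ converge to $Z^i$ in probability along odd $t$. So $Z^i$ is almost surely a measurable function of $A$.

For even $t$, we have $D_{1/t,\theta_t}(Z^i)\le2\varepsilon_t\theta_t$ under $\lambda$. If $B$ has positive Lebesgue measure, then for all large even $t$,
$$\Pr\big(\alpha^i_{-j}(B)=0\big)\le D_{1/t,\theta_t}(Z^i)/\theta_t\le2\varepsilon_t .$$
Letting $t\to\infty$ proves overlap. ∎

*Proof of Theorem 1.* Apply Proposition 11 with $r=1$ and $g_1=0$. ∎

*Proof of Theorem 3.* Start with the given factor model, and replace its mark by an independent $T$ that is uniform on $[0,R]$. The laws of $(A,T)$ and $(A,T-g_i(A))$ are within $\mathbb E\min\{1,|g_i(A)|/R\}$ in total variation. This tends to zero as $R\to\infty$.

For each $i$, use Lemma 7 to attain the second law exactly. Join the resulting models conditionally independently given $(A,g_i(A)+u^i)$, whose law is that of $(A,T)$. This gives $\lambda_0\in\mathcal X$ with bounded $H$. For large $R$ it satisfies the approximation requirements with tolerance $\varepsilon/2$.

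Apply Proposition 11 with tolerance $\varepsilon/2$. Define $Y^i(a)=g_i(a)+u^i+\xi$, with $\xi$ an independent standard Gaussian variable. In every world the observed pair is $(A,H+\xi)$. ∎

## B Proof of Corollary 2

Along a decreasing chain of separators, conditional expectations converge in $L^2$ to the conditional expectation given the intersection. The identities
$$\mathbb E\Big[\prod_j\varphi_j(A_j)\,\Big|\,\mathcal S\Big]=\prod_j\mathbb E[\varphi_j(A_j)\mid\mathcal S]$$
for bounded $\varphi_j$ pass to this limit. By Zorn's lemma, every separator contains a minimal one. Overlap passes to smaller $\sigma$-algebras by the tower property. So Theorem 1 gives at least one minimal separator with overlap.

Suppose there is only one, $\mathcal S$. Then $\mathcal S\subset\sigma(Z')$, up to null sets, for every consistent $Z'$ with overlap. For $\{A\in B\}\in\mathcal S$, each such model has $\mathbb E[\alpha(B)(1-\alpha(B))]=0$. By Theorem 1 and (C2), this identity holds in every factor model of $P$.

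Apply it to the factor model with substitute $A_{-j}$. It shows that $1_B$ is Lebesgue almost everywhere a function of $a_{-j}$. This holds for every $j$, so $1_B$ is almost everywhere constant. Thus $\mathcal S$ is trivial and the causes are independent. ∎

## C Proof of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Write $\alpha_j=(1-\eta)\beta_j+\eta\nu_j$, where $\beta_j$ is a probability law depending on $Z$. Given $Z$, draw independent $W_j\sim\beta_j$. Independently for each $j$, set $A_j=W_j$ with probability $1-\eta$, and otherwise draw $A_j$ from $\nu_j$. This realizes the model as a Markov chain $Z\to W\to A$.

Let $R_j$ be the operator on finite signed measures that replaces coordinate $j$ by an independent draw from $\nu_j$. Then
$$P=\prod_j\big((1-\eta)I+\eta R_j\big)\operatorname{Law}(W).$$
Since $R_j^2=R_j$, the $j$th factor has inverse $(I-\eta R_j)/(1-\eta)$, as in randomized response (Warner, 1965). So the law of $(W,A)$ is the same for every factor model of $P$ with $\eta$-overlap. It suffices to prove
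$$\eta\|F\|_Z^2\le\|F\|_W^2\le\|F\|_Z^2.\tag{6}$$

The Markov property and the law of total variance give
$$\|F\|_Z^2=\|F\|_W^2+\mathbb E\operatorname{Var}\big(\mathbb E[F\mid W]\,\big|\,Z\big),\tag{7}$$
which proves the upper bound.

For the lower bound, condition on $Z$. The operator $K_j\varphi=(1-\eta)\varphi+\eta\,\nu_j\varphi$ maps $L^2(\alpha_j)$ to $L^2(\beta_j)$ and preserves constants and means. If $\alpha_j\varphi=0$, then
$$\beta_j(K_j\varphi)^2=(1-\eta)^2\operatorname{Var}_{\beta_j}\varphi\le(1-\eta)^2\beta_j\varphi^2\le(1-\eta)\,\alpha_j\varphi^2.$$

We tensorize as in Witsenhausen (1975). Write $F=\sum_{J\subset[m]}F_J$ for the orthogonal decomposition under $\alpha$. Here $F_J$ depends only on the coordinates in $J$ and has mean zero in each of them. The operator $\bigotimes_jK_j$ maps these components to orthogonal functions, and it multiplies their squared norms by at most $(1-\eta)^{|J|}$. So the last term of (7) is at most $(1-\eta)\|F\|_Z^2$, which proves (6).

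For sharpness, let $\nu_j=\delta_0$ and let the $W_j$ be independent fair signs. Take $Z$ constant, $Z'=W$, and $F(a)=a_1$. Then $\|F\|_Z^2=1-\eta$ and $\|F\|_{Z'}^2=\eta(1-\eta)$. ∎

*Proof of Corollary 5.* Let $F(A)=\mathbb E[h(U)\mid A]$, so the observed regression function is $\mu=g+F$. Since $h(U)$ is a function of $U$,
$$\|F\|_U^2\le\mathbb E(F(A)-h(U))^2=e^2.$$

For part 1, $Y-\mu(A)$ is orthogonal to all square-integrable functions of $(A,Z)$. After minimizing over $\hat h$, the objective is a constant plus $\|\mu-\hat g\|_Z^2$. Convexity gives $\langle\mu-\hat g,\,g-\hat g\rangle_Z\le0$ in the associated semi-inner product. Hence, by Theorem 4,
$$\|\hat g-g\|_Z\le\|\mu-g\|_Z=\|F\|_Z\le e/\sqrt\eta .$$
A second use of Theorem 4 gives the bound on $\|\hat g-g\|_U$.

For part 2, the regression functions agree, so $g-g'=F'-F$. The triangle inequality and Theorem 4 give $\|g-g'\|_U\le e+e'/\sqrt\eta$. ∎

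## D Proof of Proposition 6

*Part 1.* We use additive secret sharing. Start with a random list of subsets of $[m]$, called clauses. Put $\Phi(T)=1$ if $T\subset[m]$ meets every clause, and $\Phi(T)=0$ otherwise. Independently for each nonempty $T$, draw bits $(b_{T,j})_{j\in T}$ uniformly subject to having parity $\Phi(T)$. The substitute consists of the list and all the bits.

Draw an independent uniform subset $S\subset[m]$. Set $A_j=(b_{T,j})_{T\ni j}$ if $j\in S$, and $A_j=*$ otherwise. This is a factor model with $\frac12$-overlap for $\nu_j=\delta_*$. Let $F(A)$ be the parity of $(b_{S,j})_{j\in S}$. It equals $\Phi(S)$ when $S$ is nonempty.

For $T\not\subset S$, the visible bits of $T$ are uniform. So given $S$, the law of $A$ depends on the list only through the values of $\Phi$ on subsets of $S$. These values depend only on the traces of the clauses on $S$.

Both models contain a Poisson$(\delta2^k)$ number of background clauses, each made of $k$ independent uniform indices. The model $Z$ adds a clause $\{I\}$ with $I$ uniform. The model $Z'$ adds an empty clause with probability $\frac12$, and nothing otherwise.

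Fix $\delta$ and $k$, and let $m\to\infty$, so that $s=|S|/m\to\frac12$ in probability. Given $S$, the number of background clauses that miss $S$ is Poisson with mean $\delta2^k(1-s)^k\to\delta$. So outside an event of probability $\delta+o(1)$, the variable $F$ equals $1\{I\in S\}$ in the first model. In the second it equals the indicator that no empty clause was added. Since $x(1-x)$ is 1-Lipschitz on $[0,1]$,
$$\|F\|_Z^2\ge\tfrac14-\delta-o(1),\qquad\|F\|_{Z'}^2\le\delta+o(1).$$

We now compare the laws of $A$ given $S$. If $I\notin S$, the extra clause has empty trace, just as an empty clause does. If $I\in S$, it adds one uniform singleton trace.

The background clauses with exactly one index in $S$ already supply independent uniform singleton traces, independently of the other traces. Their number is Poisson with mean $v=\delta2^kks(1-s)^{k-1}\to k\delta$. For $N\sim\text{Poisson}(v)$, the total variation distance between $N$ and $N+1$ is $\frac12\mathbb E|N/v-1|\le v^{-1/2}$. The probabilities of the two cases differ between the models by $|s-\frac12|$. Therefore
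$$\limsup_m\mathrm{TV}(P,P')\le(k\delta)^{-1/2}.$$
Take $\delta=\varepsilon/2$, then $k$ large, and then $m$ large.

*Part 2.* Let $G(A_{\rm obs})=\mathbb E[h(U)\mid A_{\rm obs}]$, with $G$ valued in $[0,1]$. By orthogonality,
$$\mathbb E\big(F(A)-G(A_{\rm obs})\big)^2\le\mathbb E\operatorname{Var}(h(U)\mid A_{\rm obs}).$$
Replacing $P$ by $P'$ increases the left side by at most $\mathrm{TV}(P,P')$.

Under $P'$, the left side is at least $\mathbb E\operatorname{Var}(F(A')\mid A'_{\rm obs},Z')$. Given $Z'$, decompose $F=\sum_JF_J$ as in Appendix C. Conditioning on the observed causes retains $F_J$ exactly when no coordinate of $J$ is held out. Hence
$$\mathbb E\operatorname{Var}(F(A')\mid A'_{\rm obs},Z')=\mathbb E\sum_J\big(1-(1-q)^{|J|}\big)\,\alpha'F_J^2\ \ge\ q\,\|F\|_{Z'}^2 .$$
Dividing by $q$ completes the proof. ∎
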